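\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\bf\Large Two-sided bounds on the admissible coefficient of a}\\[2mm]
{\bf\Large time-varying delay term in a viscoelastic wave equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract:} We study a viscoelastic wave equation on a bounded domain with damping $a_0u_t$ and feedback $a_1u_t(t-\tau(t))$, where $a_0>0$ and $a_1$ are constants, $\tau$ lies between two positive constants and $\tau'\le d<1$. W.~Liu proved general decay of the energy for $|a_1|<\sqrt{1-d}\,a_0$. We determine, up to absolute factors and for all $0<d<1$, how much can be added to $\sqrt{1-d}$ if the condition is to remain valid for all such delays and all kernels of a given class. For Liu's non-increasing kernels the answer is $d^2$. For positive, exponentially decaying kernels which are dissipative in Graffi's sense but need not be monotone, it is $d^2/\log\frac{e}{1-d}$. Thus $\sqrt{1-d}$ is optimal for no $d\in(0,1)$. As $d\to1$, the best constant stays away from zero in the first class and tends to zero logarithmically in the second. The upper bounds come from smooth periodic delays which make the problem exponentially unstable.
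\end{quote}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{1.1}
\left\{\begin{array}{ll}
\displaystyle u_{tt}-\Delta u+\int_0^tg(t-s)\Delta u(s)\dd s+a_0u_t(t)+a_1u_t(t-\tau(t))=0 &\text{in }\Omega\times(0,\infty),\\[2mm]
u=0 &\text{on }\partial\Omega\times[0,\infty),\\[1mm]
u(0)=u_0,\quad u_t(0)=u_1 &\text{in }\Omega,\\[1mm]
u_t=f_0 &\text{in }\Omega\times[-\tau(0),0).
\end{array}\right.
\end{equation}
Here $\Omega$ is a bounded Euclidean domain of class $C^2$, $g$ is the relaxation function, $a_0>0$ and $a_1\in\R$ are constants, and the delay satisfies $\tau'\le d<1$. We ask how large $|a_1|/a_0$ may be if the energy is to decay.

Without delay, the decay of viscoelastic waves is well understood. Cavalcanti et al.\ \cite{ccs} obtained exponential decay for exponentially decaying kernels and localized friction. Messaoudi \cite{m} showed that an inequality $g'\le-\xi g$ leads to the rate $\exp(-k\int_0^t\xi)$.

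For a constant delay and $g\equiv0$, Nicaise and Pignotti \cite{np06} proved stability when $0\le a_1<a_0$ and found destabilizing delays when $a_1\ge a_0$. Kirane and Said-Houari \cite{ks} proved general decay for \eqref{1.1} with a constant delay and $0<a_1\le a_0$. Dai and Yang \cite{dy} and Alabau-Boussouira et al.\ \cite{anp} showed that memory alone can absorb a sufficiently small delayed feedback.

For time-varying delays the standard hypothesis is
\begin{equation}\label{1.2}
|a_1|<\sqrt{1-d}\;a_0 .
\end{equation}
It appears in Nicaise et al.\ \cite{nvf} for boundary feedback and in Nicaise and Pignotti \cite{np11} for internal feedback. Liu \cite{liu} proved that it gives general decay for \eqref{1.1}. Its merit is that it involves neither the domain, nor the kernel, nor the size of the delay. More recently Pignotti \cite{p} removed the restriction on $\tau'$; see Continelli and Pignotti \cite{cp} for equations with memory. The price in \cite{p} is a smallness condition which, for a constant coefficient, reads $|a_1|<M^{-1}\omega e^{-\omega\sup\tau}$, where $Me^{-\omega t}$ bounds the undelayed semigroup. We have found no result which decides whether the constant in \eqref{1.2} is optimal for \eqref{1.1}.

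We answer this question for two classes of kernels, defined in Section \ref{s2}. The class $\M$ consists of the non-increasing kernels of \cite{liu}. The class $\D$ consists of positive kernels of mass less than one which decay exponentially with their derivative and satisfy Graffi's inequality, the restriction imposed by thermodynamics \cite{fm}. Let $\kappa_\M(d)$ and $\kappa_\D(d)$ be the largest constants which can replace $\sqrt{1-d}$ in \eqref{1.2} for these classes. We prove that
\begin{equation}\label{1.3}
\kappa_\M(d)-\sqrt{1-d}\asymp d^2,\qquad
\kappa_\D(d)-\sqrt{1-d}\asymp\frac{d^2}{\log\frac e{1-d}},\qquad 0<d<1,
\end{equation}
with absolute implied constants.

The number $(1-d)^{-1/2}$ is the best general bound for the delay operator on $L^2$, so an improvement needs more than that bound. Our observation is that a delay amplifies a signal by stretching it, which also lowers its frequency, and the equation hardly responds to very low frequencies. We measure this effect with fractional Sobolev norms in time. In the opposite direction, we construct a positive dissipative kernel whose response contains a truncated Hilbert transform. It turns the jumps of a square wave into logarithmic peaks, and the delay stretches these peaks into a larger square wave.

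Several tools are borrowed. The input--output point of view, the use of frequency-dependent multipliers and the fact that a delay has gain one on $L^\infty$ are standard in control theory \cite{br,kr}. Lemma \ref{comp} is a quantitative version of known facts on changes of variable in Besov spaces \cite{bs}, proved through Peetre's embedding into the functions of bounded $2$-variation (see \cite{bls}). The use of Hardy's inequality in Lemma \ref{mono} goes back to Shea and Wainger \cite{sw}. See \cite{gls} for the resulting resolvent bounds for convex kernels, and \cite{ch} for estimates uniform in an eigenvalue parameter.

Section \ref{s2} contains the assumptions and the statements. Decay is proved in Section \ref{s3}, and the unstable examples are constructed in Section \ref{s4}.

\section{Preliminaries and main results}\label{s2}

The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The letter $\mu$ always denotes a Dirichlet eigenvalue of $-\Delta$, and $\hat f(z)=\int_0^\infty e^{-zt}f(t)\dd t$. Numbered constants $c_i,C_i$, and those implied by $\lesssim$ and $\asymp$, are positive and absolute. Unnumbered constants $c,C$ may depend on $\Omega,a_0,a_1$, the kernel and the delay, but not on $\mu$ or the initial data.

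All kernels are $C^1$ functions $g:[0,\infty)\to(0,\infty)$ with
\[
l:=1-\int_0^\infty g(s)\dd s>0 .
\]
We distinguish two classes.
\begin{quote}
$(\M)$ There is a positive, non-increasing, differentiable function $\xi$ with $\int_0^\infty\xi=\infty$ such that $g'\le-\xi g$.

$(\D)$ We have $g(t)+|g'(t)|\le Ce^{-\gamma t}$ for some $C,\gamma>0$, and
\begin{equation}\label{graffi}
\int_0^\infty g(t)\sin\omega t\dd t\ge0,\qquad\forall\ \omega>0.
\end{equation}
For this class we put $\xi\equiv1$.
\end{quote}
The class $\M$ is the one given by (G1) and (G2) of \cite{liu}. Its members also satisfy Graffi's inequality \eqref{graffi}, because the integral equals $\omega^{-1}\int_0^\infty(-g')(1-\cos\omega t)\dd t$. In both cases we write $\Xi(t)=\int_0^t\xi(s)\dd s$.

Let $0<d<1$. The delay is a locally Lipschitz function such that, for some $\tau_0$ and $\overline\tau$,
\begin{equation}\label{tau}
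0<\tau_0\le\tau(t)\le\overline\tau<\infty,\qquad\tau'(t)\le d\quad\text{for a.e. }t>0 .
\end{equation}
For $u_0\in H_0^1(\Omega)$, $u_1\in L^2(\Omega)$ and $f_0\in L^2(\Omega\times(-\tau(0),0))$, problem \eqref{1.1} has a unique solution $u\in C([0,\infty);H^1_0(\Omega))\cap C^1([0,\infty);L^2(\Omega))$, whatever the size of $a_1$. Indeed, on successive intervals of length $\tau_0$ the delay term is a known square integrable source, and the usual Galerkin argument applies.

With $(g\circ v)(t)=\int_0^tg(t-s)\|v(t)-v(s)\|^2\dd s$, set
\begin{align*}
E_0(t)&=\frac12\|u_t\|^2+\frac12\Big(1-\int_0^tg(s)\dd s\Big)\|\nabla u\|^2+\frac12(g\circ\nabla u)(t),\\
E(t)&=E_0(t)+\frac12\int_{t-\tau(t)}^t\|u_t(s)\|^2\dd s .
\end{align*}
The energy $E$ is equivalent to that of \cite{liu}. We say that \eqref{1.1} has \emph{general decay} if there are $K,k>0$ such that every solution satisfies
\begin{equation}\label{decay}
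E(t)\le KE(0)e^{-k\Xi(t)},\qquad\forall\ t\ge0 .
\end{equation}
We call it \emph{exponentially unstable} if $\limsup_{t\to\infty}t^{-1}\log E(t)>0$ for some solution.

\begin{theorem}\label{th1}
There is an absolute constant $c_0>0$ with the following property. Let $0<d<1$ and let $\tau$ satisfy \eqref{tau}. Then \eqref{1.1} has general decay in each of the following cases:
\begin{itemize}
\item[\rm(i)] $g\in\M$ and $|a_1|<\big(\sqrt{1-d}+c_0d^2\big)a_0$;
\item[\rm(ii)] $g\in\D$ and $|a_1|<\big(\sqrt{1-d}+c_0d^2/\log\frac e{1-d}\big)a_0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th2}
There is an absolute constant $C_0\ge1$ such that the following holds for every $\Omega$, every $a_0>0$ and every $0<d<1$.
\begin{itemize}
\item[\rm(i)] If $g\in\M\cup\D$ and
\[
|a_1|>\frac{\pi d(2-d)}{4\sin(\pi d/2)}\,\big(a_0+g(0)\big),
\]
then \eqref{1.1} is exponentially unstable for some smooth periodic $\tau$ satisfying \eqref{tau}.
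\item[\rm(ii)] If
\[
|a_1|\Big(\log\frac1{1-d}-C_0\Big)>\pi a_0,
\]
then \eqref{1.1} is exponentially unstable for some smooth $g\in\D$ and some smooth periodic $\tau$ satisfying \eqref{tau}.
\end{itemize}
\end{theorem}

Fix $\Omega$ and $a_0$. For $\mathcal G=\M$ or $\D$, let $\kappa_{\mathcal G}(d)$ be the largest $\kappa$ such that $|a_1|<\kappa a_0$ implies general decay for all $g\in\mathcal G$ and all delays satisfying \eqref{tau}.

\begin{corollary}\label{cor}
The estimates \eqref{1.3} hold, with constants independent of $d$, $\Omega$ and $a_0$. In particular $\inf_{0<d<1}\kappa_\M(d)>0$, whereas $\kappa_\D(d)\asymp1/\log\frac e{1-d}$.
\end{corollary}

\begin{remark}
The fraction in Theorem \ref{th2}(i) is less than one, by \eqref{Gamma} below. Hence both parts give unstable problems with $|a_1|<a_0$, the first for small $g(0)$ and the second for $d$ near $1$. By Theorem \ref{th1}, the same equations have general decay for every constant delay.
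\end{remark}

\begin{remark}
We do not find the exact values of $\kappa_\M(d)$ and $\kappa_\D(d)$, and the constant $c_0$ given by the proof is small. In Theorem \ref{th2} the bounds $\tau_0,\overline\tau$ are not prescribed, and the kernel in (ii) depends on $d,a_0,a_1$ and $\Omega$.
\end{remark}

\section{General decay of the solution}\label{s3}

Throughout this section $g\in\M\cup\D$ and \eqref{tau} holds. Extend $\tau$ by $\tau(0)$ to $t<0$, and put
\[
q=1-d,\qquad\beta=a_1/a_0,\qquad\phi(t)=t-\tau(t),\qquad Sf=f\circ\phi .
\]
Then $\phi(t)-\phi(s)\ge q(t-s)$ for $t>s$, so $S$ has norm at most $q^{-1/2}$ on $L^2(\R)$.

We begin with the undelayed equation
\begin{equation}\label{und}
u_{tt}-\Delta u+\int_0^tg(t-s)\Delta u(s)\dd s+a_0u_t=f
\end{equation}
under the Dirichlet condition. Its energy satisfies
\begin{equation}\label{en}
E_0'=\tfrac12g'\circ\nabla u-\tfrac12g(t)\|\nabla u\|^2-a_0\|u_t\|^2+(f,u_t).
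\end{equation}
Along an eigenfunction, \eqref{und} becomes $y''+a_0y'+\mu y-\mu g*y=f$. Define
\[
P_\mu(z)=z^2+a_0z+\mu\big(1-\hat g(z)\big),\qquad Y_\mu(z)=\frac{a_0z}{P_\mu(z)} .
\]

\begin{lemma}\label{symb}
The function $P_\mu$ has no zeros in $\re z\ge0$. For real $\omega$,
\begin{gather}
|Y_\mu(i\omega)|^2+|1-Y_\mu(i\omega)|^2\le1,\label{firm}\\
|P_\mu(i\omega)|\ge c\big(|\omega|+\sqrt\mu+|\omega^2-\mu|\big),\label{Plow}\\
|Y_\mu(i\omega)|\le C\min\Big\{\frac{|\omega|}{\sqrt\mu},\ \frac{\sqrt\mu}{|\omega|},\ \frac1{1+||\omega|-\sqrt\mu|}\Big\}.\label{Yup}
\end{gather}
\end{lemma}

{\bf Proof.}\ Since $g'\in L^1$ and $z\hat g(z)=g(0)+\widehat{g'}(z)$, we have $|\hat g(z)|\le\min\{1-l,C/|z|\}$ for $\re z\ge0$. The harmonic function $\im\hat g$ vanishes on the positive real axis and, by \eqref{graffi}, is non-positive on the positive imaginary axis. By the maximum principle it is non-positive in the first quadrant, where therefore $\im P_\mu(z)\ge a_0\im z$. Also $P_\mu(z)\ge\mu l$ for real $z\ge0$. By conjugation symmetry there are no zeros in $\re z\ge0$. For $\omega\neq0$ we get $\re(1/Y_\mu(i\omega))\ge1$, which is \eqref{firm}.

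If $\omega^2\le l\mu/2$, then $\re P_\mu(i\omega)\ge l\mu/2$, and \eqref{Plow} follows because $\mu$ is bounded below. Otherwise $\sqrt\mu+\mu|\hat g(i\omega)|\le C|\omega|\le C|P_\mu(i\omega)|$, and hence also $|\omega^2-\mu|\le C|P_\mu(i\omega)|$. This proves \eqref{Plow}. Its right side equals $c(|\omega|+\sqrt\mu)(1+||\omega|-\sqrt\mu|)$, which gives the first and third bounds in \eqref{Yup}. The third implies the second. \quad$\Box$

\medskip
As $Y_\mu(z)=O(1/|z|)$ in $\re z\ge0$, the Paley--Wiener theorem gives $Y_\mu=\hat h_\mu$ with $h_\mu\in L^2(0,\infty)$. Here $h_\mu=a_0y'$, where $y$ solves the homogeneous modal equation with $y(0)=0$, $y'(0)=1$. We also write $Y_\mu$ for the causal operator $f\mapsto h_\mu*f$ on $L^2(\R)$. It is the Fourier multiplier with symbol $Y_\mu(i\omega)$, and for zero initial data it maps the source $f$ to $a_0y'$.

\begin{lemma}\label{wt}
There is $k_0>0$ such that, for $|k|\le k_0$, the solutions of \eqref{und} satisfy
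\begin{equation}\label{wte}
\sup_{t\ge0}e^{2k\Xi(t)}E_0(t)+\int_0^\infty e^{2k\Xi}\|u_t\|^2\dd t\le C\Big(E_0(0)+\int_0^\infty e^{2k\Xi}\|f\|^2\dd t\Big).
\end{equation}
\end{lemma}

{\bf Proof.}\ By density and causality we may assume that only finitely many modes are present and that $f$ has compact support in time.

Let $g\in\M$. As in \cite{m,liu} we use $I=(u,u_t)$, for which
\[
I'=\|u_t\|^2-\Big(1-\int_0^tg\Big)\|\nabla u\|^2+\Big(\nabla u,\int_0^tg(t-s)\big(\nabla u(s)-\nabla u(t)\big)\dd s\Big)+(f-a_0u_t,u).
\]
The inequalities of Young and Poincar\'e give $|I|\le bE_0$ for some $b>0$, and
\[
I'\le-lE_0+C\big(\|u_t\|^2+\|f\|^2+g\circ\nabla u\big).
\]
Put $F=\xi(I+bE_0)+b'E_0$ with $b'$ large. Then $F$ is equivalent to $E_0$. From \eqref{en}, $\xi'\le0$ and $\xi\,(g\circ\nabla u)\le-g'\circ\nabla u$ we obtain
\[
F'\le-c\xi F-\|u_t\|^2+C\|f\|^2 .
\]
Multiplying by $e^{2k\Xi}$ with $2|k|\le c$ and integrating proves \eqref{wte}.

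Let $g\in\D$. For $z=x+i\omega$ with $|x|\le\gamma/2$, the derivative of $\hat g$ at $z$ is $O(1/(1+|\omega|))$. Hence
\[
|P_\mu'(z)|\le C\Big(1+|\omega|+\frac\mu{1+|\omega|}\Big)\le C\big(|\omega|+\sqrt\mu+|\omega^2-\mu|\big).
\]
So \eqref{Plow} persists, with $c/2$ for $c$, in a strip $|x|\le k_0<\gamma/2$ independent of $\mu$. For a mode with data $y_0,y_1$,
\[
\hat y=\frac{(z+a_0)y_0+y_1+\hat f}{P_\mu},\qquad
\widehat{y'}=\frac{z(y_1+\hat f)-\mu(1-\hat g)y_0}{P_\mu}.
\]
Both functions are holomorphic and $O(1/|z|)$ in $\re z\ge-k_0$. In the strip,
\[
\sqrt\mu\,|\hat y|+|\widehat{y'}|\le C\,\frac{\sqrt\mu|y_0|+|y_1|+|\hat f|}{1+||\omega|-\sqrt\mu|}.
\]
Apply Plancherel's theorem on $\re z=-k$ and sum over the modes. This bounds $\int_0^\infty e^{2kt}(\|u_t\|^2+\|\nabla u\|^2)\dd t$ by the right side of \eqref{wte}. As $2|k|<\gamma$, the same bound holds for $\int_0^\infty e^{2kt}(g+|g'|)\circ\nabla u\dd t$. By \eqref{en} it then holds for $\int_0^\infty|(e^{2kt}E_0)'|\dd t$, and \eqref{wte} follows. \quad$\Box$

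\medskip
The problem now reduces to estimating one number,
\[
\rho:=\limsup_{n\to\infty}\ \sup_\mu\|(Y_\mu S)^n\|_{L^2(\R)\to L^2(\R)}^{1/n}.
\]

\begin{lemma}\label{red}
If $|\beta|\rho<1$, then \eqref{1.1} has general decay.
\end{lemma}

{\bf Proof.}\ Let $\mathcal H=L^2(0,\infty;L^2(\Omega))$, with its elements extended by zero to $t<0$. Let $\mathcal Y$ act on $\mathcal H$ as $Y_\mu$ on each eigenspace. The function $v=u_t1_{\{t>0\}}$ satisfies
\[
v+\beta\mathcal YSv=v_0 ,
\]
where $v_0$ is the velocity of the solution of \eqref{und} with data $u_0,u_1$ and source $-a_1f_0(\phi(t))1_{\{\phi(t)<0\}}$. This source is supported in $[0,\overline\tau]$, so Lemma \ref{wt} gives $\|e^{k\Xi}v_0\|_{\mathcal H}^2\le CE(0)$ for $|k|\le k_0$.

By Lemma \ref{wt} and the Lipschitz continuity of $\Xi$, the operators $T_z=e^{z\Xi}\mathcal YSe^{-z\Xi}$ are uniformly bounded on $\mathcal H$ for $|\re z|\le k_0$. Their matrix elements between compactly supported functions are entire in $z$. The Schwarz lemma therefore yields $\|T_k-T_0\|\le C|k|$ for $|k|\le k_0$.

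Since $|\beta|\rho<1$, the Neumann series provides a bounded causal inverse of $I+\beta T_0$. A second Neumann series does the same for $I+\beta T_k$ when $k>0$ is small. The locally square integrable function $e^{k\Xi}v$ solves $(I+\beta T_k)e^{k\Xi}v=e^{k\Xi}v_0$. By causality its norm on every interval $(0,T)$ is at most $C\|e^{k\Xi}v_0\|_{\mathcal H}$. Thus
\[
\int_0^\infty e^{2k\Xi}\|u_t\|^2\dd t\le CE(0).
\]
This bounds $e^{2k\Xi}(E-E_0)$ by $CE(0)$. Lemma \ref{wt} with $f(t)=-a_1u_t(\phi(t))$ gives the same bound for $e^{2k\Xi}E_0$. \quad$\Box$

\medskip
The trivial estimate $\rho\le q^{-1/2}$ recovers condition \eqref{1.2}. To improve it, let $\mathcal F$ be the unitary Fourier transform in time and set
\[
\|f\|_\alpha^2=\int_\R|\omega|^{2\alpha}|\mathcal Ff(\omega)|^2\dd\omega .
\]
For $0<\alpha<1/2$, \eqref{Yup} gives $\|Y_\mu f\|_\alpha\le C\mu^{\alpha/2}\|f\|_0$ and $\|Y_\mu f\|_0\le C\mu^{-\alpha/2}\|f\|_\alpha$. The powers of $\mu$ cancel in $(Y_\mu S)^{n+2}=Y_\mu\cdot S(Y_\mu S)^n\cdot Y_\mu S$, and so
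\begin{equation}\label{transfer}
\|(Y_\mu S)^{n+2}\|_{0\to0}\le C\,\|S(Y_\mu S)^n\|_{\alpha\to\alpha}
\end{equation}
with $C$ independent of $n$ and $\mu$.

\begin{lemma}\label{comp}
Let $r>0$ and let $\psi:\R\to\R$ satisfy $\psi(t)-\psi(s)\ge r(t-s)$ for $t>s$. Then, for $1/4\le\alpha<1/2$ and $f\in H^\alpha(\R)$,
\[
\|f\circ\psi\|_\alpha\le\frac{C_1}{1-2\alpha}\,r^{\alpha-1/2}\|f\|_\alpha .
\]
\end{lemma}

{\bf Proof.}\ After a dilation we may assume that $r=1$, so that $\|f\circ\psi\|_0\le\|f\|_0$. We may also take $f$ real. For real $a,b$ we have $|a-b|^2\le2\big|a|a|-b|b|\big|$. As $\psi$ is increasing, every real $F\in H^1(\R)$ satisfies, for $\delta>0$,
\[
\sum_{n\in\mathbb Z}\big|F(\psi(t+(n+1)\delta))-F(\psi(t+n\delta))\big|^2\le2\int_\R\big|(F|F|)'\big|\le4\|F\|_0\|F\|_1 .
\]
Integration over $0<t<\delta$ gives
\[
\|(F\circ\psi)(\cdot+\delta)-F\circ\psi\|_0^2\le4\delta\|F\|_0\|F\|_1 .
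\]
Let $\Pi_j$ be the Fourier projection onto $2^j\le|\omega|<2^{j+1}$. Take $F=\Pi_jf$ and $\delta=2^{-k}$. Since $|e^{i\omega\delta}-1|\gtrsim1$ on the range of frequencies of $\Pi_k$, we get
\[
\|\Pi_k((\Pi_jf)\circ\psi)\|_0\lesssim\min\{1,2^{(j-k)/2}\}\|\Pi_jf\|_0 .
\]
Hence $2^{k\alpha}\|\Pi_k(f\circ\psi)\|_0\lesssim\sum_jb_{k-j}2^{j\alpha}\|\Pi_jf\|_0$, where $b_m=2^{m\alpha}\min\{1,2^{-m/2}\}$. Since $\sum_{m\in\mathbb Z}b_m\lesssim(1-2\alpha)^{-1}$, Young's convolution inequality completes the proof. \quad$\Box$

\begin{lemma}\label{log}
We have $\rho\le C_2\log(e/q)$.
\end{lemma}

{\bf Proof.}\ Choose $\alpha=\frac12-\frac1{4\log(e/q)}$. Lemma \ref{comp} gives $\|S\|_{\alpha\to\alpha}\le2e^{1/4}C_1\log(e/q)$, and \eqref{firm} gives $\|Y_\mu\|_{\alpha\to\alpha}\le1$. Now use \eqref{transfer}. \quad$\Box$

\medskip
This improves on $q^{-1/2}$ only for small $q$. To gain for every $q$ we must avoid paying the constant $C_1$ at each step, and for this we construct a functional adapted to the delay.

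\begin{lemma}\label{strict}
We have $\rho\le q^{-1/2}e^{-c_1d^2}$.
\end{lemma}

{\bf Proof.}\ All the operators preserve real functions, so we work in the real space $L^2(\R)$, with scalar product $\langle\cdot,\cdot\rangle$. The operator $U=\sqrt q\,S$ is a contraction on it. Lemma \ref{comp}, applied to the iterates of $\phi$, gives $\|U^nf\|_{1/4}\le Aq^{n/4}\|f\|_{1/4}$ with $A=2C_1$. Define
\[
\N(f)=\sup_{n\ge0}q^{-n/4}\|U^nf\|_{1/4}\in[0,\infty].
\]
This is a lower semicontinuous extended seminorm on $L^2(\R)$, with
\[
\|f\|_{1/4}\le\N(f)\le A\|f\|_{1/4},\qquad\N(Uf)\le q^{1/4}\N(f).
\]
For $\lambda>0$ put
\[
Q_\lambda(f)=\min_{p\in L^2}\big\{\|f-p\|_0^2+\lambda^{-1/2}\N(p)^2\big\}.
\]
By Moreau's theorem on the regularization of lower semicontinuous convex functions \cite{mo}, the minimizer $p$ is unique, and $Q_\lambda$ is of class $C^1$ on $L^2$ with gradient $2(f-p)$. Using the functions $Up$ as competitors for $Uf$, we find
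\begin{equation}\label{QU}
Q_\lambda(Uf)\le Q_{\lambda/q}(f).
\end{equation}

\emph{Step 1: the gradient of $Q_\lambda$.} Let $f_<$ and $f_>$ be the parts of $f$ with frequencies $|\omega|\le\lambda$ and $|\omega|>\lambda$, and set
\[
[f]_\lambda^2=\int_\R\min\{|\omega|/\lambda,\ \lambda/|\omega|\}^{1/2}\,|\mathcal Ff|^2\dd\omega .
\]
Let $p$ be the minimizer for $f$, and write $r=f-p$ and $\delta=\lambda^{-1/4}\N(p)$. The variations $(1+t)p$ and $p+t\eta$, with $t\to0$, give
\[
\langle r,p\rangle=\delta^2,\qquad|\langle r,\eta\rangle|\le A\delta\lambda^{-1/4}\|\eta\|_{1/4}\quad(\eta\in H^{1/4}).
\]
Since also $\|p\|_{1/4}\le\lambda^{1/4}\delta$, every $\eta\in L^2$ satisfies
\[
|\langle r,\eta_<\rangle|\le A\delta[\eta]_\lambda,\qquad|\langle p,\eta_>\rangle|\le\delta[\eta]_\lambda .
\]
In particular
\[
\delta^2=\langle r,f_<\rangle-\|r_<\|_0^2+\langle p,f_>\rangle-\|p_>\|_0^2\le(A+1)\delta[f]_\lambda ,
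\]
so $\delta\le(A+1)[f]_\lambda$. As $r-f_>=r_<-p_>$, we conclude that
\begin{equation}\label{grad}
|\langle r-f_>,\eta\rangle|\le(A+1)^2[f]_\lambda[\eta]_\lambda .
\end{equation}
Note that $2(r-f_>)$ is the gradient of $f\mapsto Q_\lambda(f)-\|f_>\|_0^2$.

\emph{Step 2: the action of $Y_\mu$.} Let $v=Y_\mu w$ and $\eta=w-v$. By \eqref{firm}, we have $\|v_>\|_0^2\le\|w_>\|_0^2-\|\eta_>\|_0^2$, and $[f]_\lambda\le[w]_\lambda$ on the segment joining $v$ to $w$. Integrating \eqref{grad} along this segment yields
\begin{equation}\label{QY}
Q_\lambda(v)\le Q_\lambda(w)-\|\eta_>\|_0^2+2(A+1)^2[w]_\lambda[\eta]_\lambda .
\end{equation}

\emph{Step 3: integration in $\lambda$.} For $0<\alpha\le1/8$ and $f\in H^\alpha$ define
\[
\J(f)=\int_0^\infty Q_\lambda(f)\,2\alpha\lambda^{2\alpha-1}\dd\lambda .
\]
By Fubini's theorem,
\[
\int_0^\infty\|f_>\|_0^2\,2\alpha\lambda^{2\alpha-1}\dd\lambda=\|f\|_\alpha^2,\qquad
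\int_0^\infty[f]_\lambda^2\,2\alpha\lambda^{2\alpha-1}\dd\lambda=\frac{8\alpha}{1-16\alpha^2}\|f\|_\alpha^2\le12\alpha\|f\|_\alpha^2 .
\]
Moreover $Q_\lambda(f)\ge\|r_>\|_0^2+\|p_>\|_0^2\ge\frac12\|f_>\|_0^2$, while the competitor $f_<$ gives $Q_\lambda(f)\le\|f_>\|_0^2+A^2[f]_\lambda^2$. Therefore
\begin{equation}\label{Jeq}
\tfrac12\|f\|_\alpha^2\le\J(f)\le(1+2A^2)\|f\|_\alpha^2 .
\end{equation}
From \eqref{QU} we get $\J(Uf)\le q^{2\alpha}\J(f)\le e^{-2\alpha d}\J(f)$. Put $B=144(A+1)^4$. From \eqref{QY} and the Cauchy--Schwarz inequality,
\begin{align*}
\J(Y_\mu w)&\le\J(w)-\|\eta\|_\alpha^2+2\sqrt B\,\alpha\|w\|_\alpha\|\eta\|_\alpha\\
&\le\J(w)+B\alpha^2\|w\|_\alpha^2\le e^{2B\alpha^2}\J(w).
\end{align*}
The gain is linear in $\alpha$ and the loss is quadratic. Choosing $\alpha=d/(2B)$, we obtain $\J(Y_\mu Uf)\le e^{-d^2/(2B)}\J(f)$. By \eqref{Jeq},
\[
\|S(Y_\mu S)^n\|_{\alpha\to\alpha}\lesssim q^{-(n+1)/2}e^{-nd^2/(4B)} .
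\]
Now \eqref{transfer} proves the lemma with $c_1=1/(4B)$. \quad$\Box$

\medskip
For monotone kernels the logarithm in Lemma \ref{log} can be removed.

\begin{lemma}\label{mono}
If $g\in\M$, then $\|h_\mu\|_{L^1}\le C_3$ and $\rho\le eC_3$.
\end{lemma}

{\bf Proof.}\ Let ${\rm d}m(r)=-\mu g'(r)\dd r\ge0$. For $\omega>0$, Fubini's theorem gives
\[
Z(\omega):=\frac{a_0}{Y_\mu(i\omega)}=a_0+i\omega+\frac{\mu l}{i\omega}+\int_0^\infty r^2\varphi(\omega r)\dd m(r),
\]
where $\varphi(x)=x^{-2}\big(1-\cos x-i(x-\sin x)\big)$. For $x>0$ we have $\re\varphi\ge0$ and
\[
\re\varphi-\im\varphi\asymp\frac1{1+x},\qquad-\frac{\im\varphi}x\asymp\frac1{(1+x)^2},\qquad|\varphi'|\lesssim\frac1{(1+x)^2}.
\]
Write $Z=a_0+R+i\omega(1-\Theta)$ with real functions $R,\Theta$, and put
\[
M(\omega)=\frac{\mu l}\omega+\int_0^\infty\frac{r^2}{1+\omega r}\dd m(r),
\]
which is finite since $\int r\dd m=\mu(1-l)$. The estimates on $\varphi$ show that
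\[
R\ge0,\qquad R+\omega\Theta\asymp M,\qquad\Theta\asymp-M',\qquad|Z'|\lesssim1+\Theta .
\]
Where $\Theta\ge2$, we have $|Z|\gtrsim a_0+M$ and $|Z'|\lesssim-M'$. Where $\Theta<2$, we have $|Z'|\lesssim1$. Also \eqref{en} gives $\|h_\mu\|_0^2\le a_0/2$, so $\int_0^\infty|Z|^{-2}\dd\omega\lesssim1/a_0$ by Plancherel's theorem. Consequently
\[
\int_0^\infty\Big|\frac{\rm d}{{\rm d}\omega}Y_\mu(i\omega)\Big|\dd\omega=a_0\int_0^\infty\frac{|Z'|}{|Z|^2}\dd\omega\lesssim a_0\int_0^\infty\Big(\frac{-M'}{(a_0+M)^2}+\frac1{|Z|^2}\Big)\dd\omega\lesssim1 .
\]
By symmetry and continuity at $0$, the function $Y_\mu(i\omega)$ is absolutely continuous on $\R$, and its derivative $F$ satisfies $\|F\|_{L^1}\lesssim1$. Hardy's inequality \cite{du} states that if $F\in L^1(\R)$ and $\check F(t)=\int F(\omega)e^{i\omega t}\dd\omega$ vanishes for $t<0$, then $\int_0^\infty t^{-1}|\check F(t)|\dd t\lesssim\|F\|_{L^1}$. Here $\check F(t)=-2\pi i\,t\,h_\mu(t)$, so $\|h_\mu\|_{L^1}\le C_3$.

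For continuous $f$ define $f^*(x)=\sup_te^{-|t-x|/\overline\tau}|f(t)|$. Then
\[
|f|\le f^*,\qquad(Sf)^*\le ef^*,\qquad(Y_\mu f)^*\le|h_\mu|*f^* .
\]
For $f\in H^1(\R)$, the fundamental theorem of calculus gives
\[
f^*(x)^2\le C\int_\R e^{-2|t-x|/\overline\tau}\big(|f|^2+|f'|^2\big)\dd t,
\]
whence $\|f^*\|_0\le C\|f\|_{H^1}$. Apply this to the positive and negative frequency parts of $Y_\mu f$, multiplied by $e^{-i\sqrt\mu t}$ and $e^{i\sqrt\mu t}$ respectively. The third bound in \eqref{Yup} yields $\|(Y_\mu f)^*\|_0\le C\|f\|_0$ for $f\in L^2$. Hence $\|(Y_\mu S)^nf\|_0\le C(eC_3)^{n-1}\|f\|_0$ for all $n\ge1$. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{th1}.}\ Let $\Lambda=1$ in case (i) and $\Lambda=\log(e/q)$ in case (ii). By Lemmas \ref{log}--\ref{mono},
\[
1/\rho\ge\max\big\{\sqrt q\,(1+c_1d^2),\ 2c_2/\Lambda\big\}
\]
for an absolute $c_2>0$. If $\sqrt q\ge c_2/\Lambda$, the first term is at least $\sqrt q+c_1c_2d^2/\Lambda$. Otherwise the second is at least $\sqrt q+c_2/\Lambda$. Lemma \ref{red} now gives the theorem with $c_0=c_2\min\{c_1,1\}$. \quad$\Box$

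\section{Instability of the solution}\label{s4}

Let $X$ be the space of complex, locally square integrable functions with $w(\theta+\pi)=-w(\theta)$, with the norm of $L^2(0,\pi)$. The functions $e^{in\theta}$, $n$ odd, form an orthogonal basis. We write $m(D)$ for the operator which multiplies $e^{in\theta}$ by $m(n)$.

We call $\psi:\R\to\R$ \emph{admissible} if $\psi(\theta+\pi)=\psi(\theta)+\pi$ and $\psi(\theta)-q\theta$ is non-decreasing. Jumps are allowed. The operator $S_\psi w=w\circ\psi$ then has norm at most $q^{-1/2}$ on $X$. Recall that a non-zero eigenvalue of a compact operator moves only slightly under a compact perturbation of small norm.

\begin{lemma}\label{crit}
Let $g\in\M\cup\D$, let $\nu>0$ and let $\psi$ be admissible. Suppose that, for some $\mu$, the compact operator $L=S_\psi Y_\mu(i\nu D)$ on $X$ has an eigenvalue $\zeta$ with $|\beta\zeta|>1$. Then \eqref{1.1} is exponentially unstable for some smooth periodic $\tau$ satisfying \eqref{tau}.
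\end{lemma}

{\bf Proof.}\ Mollification gives smooth admissible functions $\psi_j\to\psi$ a.e., with $\theta-\psi_j(\theta)$ uniformly bounded. The operators $S_{\psi_j}$ are uniformly bounded and converge to $S_\psi$ on continuous functions, hence strongly. Put
\[
\tau_j(t)=\nu^{-1}\big(2\pi j+\nu t-\psi_j(\nu t)\big).
\]
This function is smooth and $\pi/\nu$-periodic, $\tau_j'\le d$, and $\tau_j>\pi/\nu$ for large $j$. For $\re z>0$ let $z_j=\nu z/(2\pi j)$ and
\[
L_j(z)=e^{-z_j\tau_j(\theta/\nu)}\,S_{\psi_j}\,Y_\mu(z_j+i\nu D).
\]
These operators are compact and holomorphic in $z$. The function $Y_\mu$ is uniformly continuous on $\re z\ge0$, the operator $Y_\mu(i\nu D)$ is compact, and $z_j\tau_j\to z$ uniformly in $\theta$. Hence $L_j(z)\to e^{-z}L$ in norm, locally uniformly in $z$.

Choose $z^0$ with $e^{z^0}=-\beta\zeta$, so that $\re z^0>0$. The operator $I+\beta e^{-z}L$ has a kernel at $z^0$ and is invertible on the boundary of a small disc about $z^0$ contained in $\re z>0$. Suppose that $I+\beta L_j(z)$ were invertible on the whole closed disc for infinitely many $j$. For large such $j$ the inverses would be uniformly bounded on the boundary, and so at $z^0$ by the maximum principle. This is impossible, since the limit at $z^0$ has a kernel. We can therefore fix a large $j$, and $z$ with $\re z>0$, such that $I+\beta L_j(z)$ is not invertible. By the Fredholm alternative it is not surjective. Take $\tau=\tau_j$.

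Assume that \eqref{1.1} is not exponentially unstable. By taking real and imaginary parts, complex solutions also grow at most subexponentially. Let $f\in L^2(0,\pi/\nu)$ be arbitrary, extended by zero, and let $e_\mu$ be an eigenfunction for $\mu$. The map $\phi$ is a diffeomorphism of $[0,\infty)$ onto $[-\tau(0),\infty)$ and is negative on $[0,\pi/\nu]$. So we can choose the history $f_0$ such that
\[
-a_1f_0(\phi(t))1_{\{\phi(t)<0\}}=f(t)e_\mu,\qquad t>0.
\]
With $u_0=u_1=0$ the solution has the form $y(t)e_\mu$. Extend $y$ by zero to $t<0$. The total source $w=f-a_1Sy'$ satisfies $a_0y'=h_\mu*w$, and thus
\begin{equation}\label{weq}
w+\beta S(h_\mu*w)=f .
\end{equation}
By assumption, $e^{-\sigma t}w$ and $e^{-\sigma t}(h_\mu*w)$ belong to $L^2(\R)$ for all $\sigma>0$. For functions $v$ with this property which vanish for $t<0$, the series
\[
\mathcal Zv(\theta)=\sum_{k\in\mathbb Z}(-1)^ke^{-z_j(\theta+k\pi)/\nu}\,v\Big(\frac{\theta+k\pi}\nu\Big)
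\]
converges in $X$, and $\int_0^\pi\mathcal Zv\,e^{-in\theta}\dd\theta=\nu\hat v(z_j+in\nu)$ for odd $n$. Hence $\mathcal Z(h_\mu*w)=Y_\mu(z_j+i\nu D)\mathcal Zw$. Since $\nu\phi(t)=\psi_j(\nu t)-2\pi j$ for $t\ge0$, we also have $\mathcal ZSv=e^{-z_j\tau_j(\theta/\nu)}S_{\psi_j}\mathcal Zv$. So \eqref{weq} becomes
\[
(I+\beta L_j(z))\mathcal Zw=\mathcal Zf .
\]
But $\mathcal Zf$ is an arbitrary element of $X$, a contradiction. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{th2}(i).}\ Let $\psi$ be the admissible function equal to $q\theta$ on $[-\pi/2,\pi/2)$. Take $\nu=\sqrt\mu$ and let $\mu\to\infty$. Since
\[
P_\mu(i\nu)=i\nu\big(a_0+g(0)+\widehat{g'}(i\nu)\big),
\]
the Riemann--Lebesgue lemma gives $Y_\mu(\pm i\nu)\to a_0/(a_0+g(0))$. By \eqref{Yup}, $|Y_\mu(in\nu)|\le C/\nu$ for $|n|\ge3$. Therefore
\[
S_\psi Y_\mu(i\nu D)\longrightarrow\frac{a_0}{a_0+g(0)}\,S_\psi\Pi\quad\text{in norm},
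\]
where $\Pi$ is the orthogonal projection onto the span of $\cos\theta$ and $\sin\theta$. The function $S_\psi\cos$ is even, so $\Pi S_\psi\cos=\Gamma\cos$ with
\begin{equation}\label{Gamma}
\Gamma=\frac2\pi\int_{-\pi/2}^{\pi/2}\cos\theta\cos q\theta\dd\theta=\frac{4\sin(\pi d/2)}{\pi d(2-d)}>1 .
\end{equation}
Thus $S_\psi\cos$ is an eigenvector of $S_\psi\Pi$ with eigenvalue $\Gamma$. The hypothesis says that $|a_1|\Gamma>a_0+g(0)$, so Lemma \ref{crit} applies for large $\mu$. \quad$\Box$

\medskip
For part (ii) we first find a multiplier with a large eigenvalue, and then a kernel which produces it. Set
\[
N=\lceil1/q\rceil,\qquad m(r)=\Big(1+ir-i\,\frac{\min\{|r|,1\}}r\Big)^{-1}\quad(r\neq0).
\]

\begin{lemma}\label{model}
Let $\psi$ be the admissible function equal to $q\theta$ on $[0,\pi)$. There is an absolute $C_0\ge1$ such that, if $\log(1/q)>C_0$, the compact operator $S_\psi m(D/N)$ has an eigenvalue of modulus at least $\pi^{-1}(\log(1/q)-C_0)$.
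\end{lemma}

{\bf Proof.}\ We work in $X_\infty=X\cap L^\infty$ with the supremum norm. Since $m(0\pm)=(1\pm i)/2$, we can write
\[
m=m_1+m_2,\qquad m_1(r)=\tfrac i2\sgn(r)(1-|r|)_+,
\]
where $m_2(r)$ and $rm_1(r)$ belong to $H^1(\R)$. These two functions are therefore Fourier transforms of integrable functions, and by dilation
\[
\|m_2(D/N)w\|_{L^\infty}\lesssim\|w\|_{L^\infty},\qquad\|(m_1(D/N)w)'\|_{L^\infty}\lesssim N\|w\|_{L^\infty} .
\]
Let $\chi(\theta)=\sgn\sin\theta$ and $\ell(w)=(m_1(D/N)w)(0)$. Because $Nq\le2$, the second estimate shows that $(m_1(D/N)w)(q\theta)=\ell(w)+O(\|w\|_{L^\infty})$ for $0\le\theta<\pi$. Hence
\[
S_\psi m(D/N)w=\ell(w)\chi+Rw,\qquad\|R\|_{X_\infty\to X_\infty}\le C_4 .
\]
Explicitly,
\[
\ell(w)=\frac1\pi\int_0^\pi w(\theta)\sum_{0<n<N,\ n\text{ odd}}\Big(1-\frac nN\Big)\sin n\theta\dd\theta .
\]
The sum is non-negative on $(0,\pi)$, by Abel summation and the identity $\sum_{k=1}^K\sin(2k-1)\theta=\sin^2K\theta/\sin\theta$. Therefore
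\[
\Lambda:=\|\ell\|=\ell(\chi)=\frac2\pi\sum_{0<n<N,\ n\text{ odd}}\frac{1-n/N}n=\frac1\pi\log\frac1q+O(1).
\]
Thus our operator is $\Lambda\Pi_0+R$, where $\Pi_0$ is a projection of rank one and norm one.

For $C_0$ large we have $\Lambda\ge8C_4$. On the circle $|\zeta-\Lambda|=4C_4$, the resolvent
\[
(\zeta-\Lambda\Pi_0)^{-1}=\frac{\Pi_0}{\zeta-\Lambda}+\frac{I-\Pi_0}\zeta
\]
has norm at most $3/(4C_4)$. So this circle avoids the spectrum of $\Lambda\Pi_0+tR$ for $0\le t\le1$, and the associated Riesz projection has rank one for all these $t$. At $t=1$ we obtain an eigenvalue within $4C_4$ of $\Lambda$, with an eigenvector in $X_\infty\subset X$. Enlarging $C_0$ completes the proof. \quad$\Box$

\begin{lemma}\label{real}
Let $\nu=a_0/N$ and fix an eigenvalue $\mu>2a_0^2$. For every $\delta>0$ there is a smooth $g\in\D$, with strict inequality in \eqref{graffi}, such that $|Y_\mu(in\nu)-m(n/N)|<\delta$ for all odd $n$.
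\end{lemma}

{\bf Proof.}\ Let $p=a_0^2/\mu<1/2$ and $\gamma_k=(1-|k|/N)_+$. Let $F_N(\theta)=\sum_k\gamma_ke^{ik\theta}\ge0$ be the Fej\'er kernel. For $0<\varepsilon<1/2$ and an integer $J\ge1$, define
\[
g(t)=p\,b_J(t)F_N(\nu t)+\frac{1-p-\varepsilon}\varepsilon\,e^{-t/\varepsilon},\qquad b_J(t)=\frac1J\sum_{j=1}^J2^{-j}e^{-2^{-j}t}.
\]
This function is smooth and positive, and it decays exponentially with its derivative. We have $\hat b_J(i\eta)=J^{-1}\sum_j(1+i2^j\eta)^{-1}$, so $\hat b_J(0)=1$. The function $\sigma_J(\eta)=-\im\hat b_J(i\eta)$ is odd, and positive for $\eta>0$. Summing geometric series gives
\begin{equation}\label{bJ}
|\hat b_J(i\eta)|\le\frac1{J|\eta|},\qquad|\sigma_J'(\eta)|\le\frac1{J\eta^2},\qquad|\sigma_J(\eta)|\le\frac4J .
\end{equation}

We first check that $g\in\D$ when $J$ is large in terms of $\varepsilon$. For $\omega>0$,
\[
\int_0^\infty g\sin\omega t\dd t=p\sigma_J(\omega)+p\sum_{k=1}^{N-1}\gamma_k\big[\sigma_J(k\nu+\omega)-\sigma_J(k\nu-\omega)\big]+\frac{(1-p-\varepsilon)\varepsilon\omega}{1+\varepsilon^2\omega^2}.
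\]
Each bracket has modulus at most $C_{N,\nu}J^{-1}\omega/(1+\omega^2)$. This follows from the second bound in \eqref{bJ} for $\omega\le\nu/2$, from the first for $\omega\ge2N\nu$, and from the third in between. For large $J$ the last term therefore dominates the sum for all $\omega>0$, and \eqref{graffi} holds strictly. The first bound in \eqref{bJ} also gives, uniformly in $n\in\mathbb Z$,
\[
\hat g(in\nu)=p\gamma_n+\frac{1-p-\varepsilon}{1+i\varepsilon n\nu}+O(1/J).
\]
Here and below the implied constants depend only on $N,a_0,\mu$. For $n=0$ this shows that $\int_0^\infty g=1-\varepsilon+O(1/J)<1$ for large $J$. Thus $g\in\D$.

For odd $n$ and $r=n/N$ we have $1-\hat g(in\nu)=p\min\{|r|,1\}+O(\varepsilon|n|+1/J)$. Hence
\[
\frac1{Y_\mu(in\nu)}=1+\frac{in\nu}{a_0}+\frac{\mu(1-\hat g(in\nu))}{ia_0n\nu}=\frac1{m(r)}+O(\varepsilon+1/J).
\]
Since $|Y_\mu(in\nu)|\le1$ and $|m|\le1$, it follows that $Y_\mu(in\nu)-m(r)=O(\varepsilon+1/J)$ uniformly in $n$. Choose $\varepsilon$ small and then $J$ large. \quad$\Box$

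\medskip
{\bf Proof of Theorem \ref{th2}(ii).}\ The hypothesis implies $\log(1/q)>C_0$. By Lemma \ref{model}, $S_\psi m(D/N)$ has an eigenvalue $\zeta$ with $|\beta\zeta|>1$. For the kernel of Lemma \ref{real}, the operator $S_\psi Y_\mu(i\nu D)$ differs from it by at most $\delta q^{-1/2}$ in norm on $X$. For small $\delta$ it has such an eigenvalue too, and Lemma \ref{crit} applies. \quad$\Box$

\medskip
{\bf Proof of Corollary \ref{cor}.}\ The lower bounds are Theorem \ref{th1}. For the upper bounds, apply Theorem \ref{th2}(i) to the kernels $\varepsilon e^{-t}\in\M\cap\D$ and let $\varepsilon\to0$. We obtain
\[
\max\{\kappa_\M(d),\kappa_\D(d)\}\le\Big(1-\frac d2\Big)\frac{\pi d/2}{\sin(\pi d/2)}\le\sqrt{1-d}+C_5d^2,
\]
since $1-d/2\le\sqrt{1-d}+d^2/2$ and $x/\sin x=1+O(x^2)$ on $(0,\pi/2)$. This proves the upper bound for $\M$, and also that for $\D$ when $\log(1/q)\le2C_0$. If $\log(1/q)>2C_0$, then $d>1/2$, and Theorem \ref{th2}(ii) gives
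\[
\kappa_\D(d)\le\frac{2\pi}{\log(1/q)}\lesssim\frac{d^2}{\log(e/q)} .
\]
The last two assertions follow from \eqref{1.3} and $\sqrt q\lesssim1/\log(e/q)$, on treating $d\le1/2$ and $d>1/2$ separately. \quad$\Box$

\end{document}
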